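\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Gb}{\overline{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{Partial Diffusion Can Outrun Full Diffusion:\\ Limits of Entry Selection in Multi-task APA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multi-task partial diffusion affine projection algorithm (APA), each node transmits $M$ of its $L$ coefficients, usually at the cost of slower convergence. We determine how much \emph{faster} than full diffusion the algorithm can be when nodes that know their input statistics use their regressors to choose the entries. We take a step size $\mu\le1$, a regularization parameter at most $1/3$, symmetric regularization weights, and doubly stochastic combination weights with self-weights below one. Let $\Zb$ be the mean projection matrix of the APA. Under the usual independence assumption, for long filters with strongly colored Gaussian input and with $M/L$ and the projection order fixed, the best memoryless local rule has a time constant of order $(\tr\Zb^{-1})^{1/2}/\mu$. Full diffusion needs at least $1/(\mu\lambda_{\min}(\Zb))$. For projection order one and equal self-weights we find the leading constant, which is best when half of the entries are sent. Without the independence assumption, we treat tapped delay lines driven by white noise of amplitude $\delta$ plus periodic signals that have full-rank data matrices but leave a direction unexcited. With unit step size and no inter-cluster regularization, the best time constant is then $\Theta(1/\delta)$, while full diffusion needs $\Omega(1/\delta^2)$.
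\end{abstract}

\section{Introduction}
The nodes of an adaptive network estimate parameter vectors from streaming data. In a diffusion strategy, each node alternates between a local update and an average over its neighborhood \cite{sayed}. Multi-task strategies give each cluster of nodes its own vector and couple the clusters by a regularizer \cite{chen}. An APA version, intended for correlated inputs, appears in \cite{gc1}.

Exchanging whole vectors is costly, and partial diffusion \cite{arab} sends only $M$ of the $L$ entries. Gogineni and Chakraborty \cite{gc2} applied it to the multi-task APA. They analyzed coordinated, uncoordinated and periodic selection, and observed slower convergence than with full diffusion. Later studies treat other ways of compressing the exchange \cite{harrane}, and stability under compression without independent regressors \cite{gan}. In this literature the aim is to lose little relative to full diffusion. We are not aware of a result that determines how much can be gained.

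In this paper we keep the recursion of \cite{gc2} and optimize only the choice of entries, which may depend on the regressors. Speed is measured by a time constant $\tau$, the area under the worst-case root-mean-square transient. Under the conditions listed in the abstract, we obtain three results.
\begin{itemize}
\item For arbitrary regressors, suppose that some direction receives mean projection energy at most $\lambda$. Full diffusion and the three schemes of \cite{gc2} have $\tau\ge1/(9\mu\lambda)$. Every selection rule has $\tau\ge1/(\mu\sqrt{2\lambda})$ (Theorem 1).
\item For long filters with independent, strongly colored Gaussian data matrices, the best memoryless local rule has $\tau=\Theta((\tr\Zb^{-1})^{1/2}/\mu)$ (Theorems 2 and 3). At projection order one, there are inputs for which it beats full diffusion in speed and steady-state error simultaneously (Corollary 1).
\item For true tapped delay lines with periodic inputs in weak noise, the square-root bound of Theorem 1 is attained up to a constant. Such inputs exist for every projection order below $L$ (Theorem 4).
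\end{itemize}
The mechanism is as follows. If the error points in a weakly excited direction $v$, a projection $Z$ moves the estimate by $\|Zv\|$ but advances it along $v$ by only $\|Zv\|^2$. The contributions of the entries nearly cancel. A node that transmits the helpful entries and withholds the others removes this cancellation.

Choosing taps by looking at the regressor is the idea of the Max and $M$-max partial update filters \cite{douglas,abou}. Khong and Naylor \cite{khong} used tap selection to improve the conditioning of a stereophonic echo canceller, which is the closest precedent that we know for our effect. Those methods alter the update of a single filter, whereas here every node performs the full update. It is also known that entry-dependent combination can bias an average \cite{ying} or destabilize a projection method \cite{mou}. Our expansion along paths follows \cite{mou}, and our telescoping bound resembles the hybrid argument of \cite{bbbv}.

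Our results describe the limits of this family of algorithms at a given projection order. The rules need the input statistics, and up to $L$ extra bits per transmission to name the entries. We do not compare them with methods that change the local update, such as RLS.

\section{Multi-task Learning and Problem Formulation}
Node $k$ of an $N$-node network observes $d_k(n)=\mathbf u_k^T(n)w_k^\star+\epsilon_k(n)$, where $w_k^\star\in\mathbb R^L$ is common to its cluster $\mathcal C(k)$. The last $P$ regressors are the rows of the $P\times L$ matrix $U_k(n)$, and $\mathbf d_k(n)$ holds the matching observations. We use the pseudo-inverse $U_k^+(n)$, which is the case $\varepsilon=0$ of \cite{gc2}. Thus $Z_k(n)=U_k^+(n)U_k(n)$ is an orthogonal projection. The algorithm is
\begin{equation}\label{alg}
\begin{split}
\psi_k(n+1)&=w_k(n)+\mu U_k^+(n)[\mathbf d_k(n)-U_k(n)w_k(n)]+\mu\eta\sum_{l\notin\mathcal C(k)}\rho_{kl}S_l(n)[w_l(n)-w_k(n)],\\
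w_k(n+1)&=\psi_k(n+1)+\sum_{l\in\mathcal C(k)\setminus\{k\}}a_{lk}S_l(n)[\psi_l(n+1)-\psi_k(n+1)].
\end{split}
\end{equation}
The diagonal $0/1$ matrix $S_l(n)$ marks the entries sent by node $l$. The weights are nonnegative and vanish between non-neighbors and outside the ranges shown, apart from $a_{kk}$. Throughout,
\[
0<\mu\le1,\qquad 0\le\eta\le\tfrac13,\qquad \sum_l a_{lk}=1,\qquad \sum_l\rho_{kl}\le1 .
\]
We write $A=[a_{lk}]$, $a_k=1-a_{kk}$, $a_-=\min_ka_k$, $a_+=\max_ka_k$ and $p=M/L$.

\subsection{Selection rules}
A \emph{selection rule} chooses the $S_k(n)$ from the regressors up to time $n$ and from auxiliary randomness. It does not see the observations or the estimates. Two subclasses will be used.

The \emph{blind} rules are full diffusion and the three schemes of \cite{gc2}. Coordinated selection draws one fresh uniform $M$-subset for all nodes at each iteration. Uncoordinated selection draws one for each node. Periodic selection sends everything at prescribed instants and nothing otherwise.

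A rule is \emph{memoryless local} if $S_k(n)$ is a fixed function of $U_k(n)$ and of fresh private randomness, has exactly $M$ ones, and satisfies $E[S_k(n)]=pI$. Each entry is then sent exactly as often as in \cite{gc2}.

We will use the fact that a diagonal matrix with entries in $[0,1]$ and trace $M$ is the mean of a random selection matrix with exactly $M$ ones. Indeed, those selection matrices are the extreme points of this set.

\subsection{Gaussian input model}
Theorems 2 and 3 use the following form of the independence assumption of \cite{gc2}. Theorems 1 and 4 do not use it.

\emph{Model G.} The matrices $U_k(n)$ are independent over $k$ and $n$. Each has the law of $[u_{i+r}]_{0\le i<P,\,0\le r<L}$, where $(u_r)$ is a zero-mean stationary Gaussian sequence with a continuous positive spectrum $f$. We let $L\to\infty$, with $pL$ an integer and with $f$, $P$ and $p\in(0,1)$ fixed.

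Let $\Zb=E[Z_k(n)]$, let $R_P$ be the covariance matrix of $P$ consecutive samples, and let $\mathbf e(\omega)=[1,e^{i\omega},\dots,e^{i(P-1)\omega}]^T$. Define
\begin{equation}
\Lambda(\omega)=f(\omega)\,\mathbf e^*(\omega)R_P^{-1}\mathbf e(\omega),\qquad
\sigma=\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\Lambda(\omega)}\Big)^{-1/2}.
\end{equation}
The function $\Lambda$ is the input spectrum after the partial whitening done by the APA, and $\sigma^2\ge\min\Lambda$ is its harmonic mean. We call the input \emph{strongly colored} if $\sigma\le\frac12\sqrt{p(1-p)}$.

Let $g_1,g_2$ be independent standard normal variables, and define $t_p,t_p'$ by $\Pr(g_1g_2>t_p)=\Pr(g_1>t_p')=p$. Put
\[
\Gamma(p)=E\big[g_1g_2\,1\{g_1g_2>t_p\}\big].
\]
This is the largest value of $|E[s\,g_1g_2]|$ over random variables $s\in[0,1]$ with mean $p$. It is concave and symmetric about $1/2$, and $\Gamma(1/2)=1/\pi$. The constants in our bounds are
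\begin{equation}
c_-=c_+=\Gamma(p)\quad(P=1),\qquad\qquad
c_-=\tfrac1\pi e^{-(t_p')^2/2},\quad c_+=\sqrt{2p(1-p)}\quad(P\ge2).
\end{equation}
The Cauchy--Schwarz inequality bounds both $\Gamma(p)$ and $E[g_11\{g_1>t_p'\}]$ by $\sqrt{p(1-p)}$. Hence $c_-\le\sqrt{p(1-p)}$ in both cases.

\section{Performance Analysis of Multi-task APA with Entry Selection}
We first derive lower bounds on the time constant. We then construct rules that attain them in the mean-square sense.

\subsection{Network Global Model}
Let $x(n)=\operatorname{col}\{x_1(n),\dots,x_N(n)\}$ be the difference between two runs of \eqref{alg} with the same data and selections but different initial estimates. This is the transient part of the weight error, and it obeys the same recursion as the whole error when the tasks agree and there is no noise. We have
\begin{equation}\label{glob}
x(n+1)=G(n)x(n),\qquad G(n)=\cB(n)\big[I-\mu Z(n)+\mu\eta\cQ(n)\big],
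\end{equation}
where $Z(n)=\operatorname{blockdiag}\{Z_k(n)\}$ and
\[
(\cB x)_k=x_k+\sum_{l\ne k}a_{lk}S_l(x_l-x_k),\qquad (\cQ x)_k=\sum_l\rho_{kl}S_l(x_l-x_k).
\]
From now on $\psi_k$ denotes the intermediate vector of \eqref{glob}, so that $x(n+1)=\cB(n)\psi$. For $v\in\mathbb R^L$ let $\bv=\operatorname{col}\{v,\dots,v\}$. Since $\cB\bv=\bv$ and $\cQ\bv=0$,
\begin{equation}\label{cons}
[I-G(n)]\bv=\mu\cB(n)Z(n)\bv .
\end{equation}
If $A$ is doubly stochastic, then $\cB$ acts on each tap by a nonnegative matrix with row sums $1$ and column sums at most $2$. In that case $\|\cB\|\le\sqrt2$.

Let $\cF_m$ be generated by the regressors and the auxiliary randomness before time $m$. Let $\phi(t)$ be the least number such that
\[
E\big[\|x(m+t)\|^2\,\big|\,\cF_m\big]\le\phi(t)^2\|x(m)\|^2
\]
for every $m$ and every $\cF_m$-measurable starting vector $x(m)$. The \emph{time constant} is
\begin{equation}
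\tau=\sum_{t\ge0}\phi(t).
\end{equation}
For example, $\phi(t)=(1-\theta)^t$ gives $\tau=1/\theta$. In Model G, $\tau^\star$ denotes the infimum of $\tau$ over memoryless local rules.

We need a long-filter approximation for Model G. Drop $k$ and $n$, and put
\[
\beta_r=R_P^{-1/2}[u_r,\dots,u_{r+P-1}]^T,\qquad V=[\beta_0,\dots,\beta_{L-1}],\qquad T=E[V^TV].
\]
Each $\beta_r$ is standard normal in $\mathbb R^P$. The sequence $(\beta_r)$ has spectral matrix $F=fR_P^{-1/2}\mathbf e\mathbf e^*R_P^{-1/2}$, whose trace is $\Lambda$. So $T$ is the Toeplitz matrix with symbol $\Lambda$. By Szeg\H{o}'s theorem \cite{gray}, its eigenvalues lie in $[\min\Lambda,\max\Lambda]$, the smallest tends to $\min\Lambda$, and $L^{-1}\tr\chi(T)\to\frac1{2\pi}\int\chi(\Lambda)\,d\omega$ for continuous $\chi$. In particular, the Gaussian vector $Vy$ has moments bounded uniformly in $L$ when $y$ is deterministic and $\|y\|\le1$.

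The entries of $VV^T$ are quadratic forms of bounded operator norm in $O(L)$ independent normal variables, and $E[VV^T]=LI$. By the Hanson--Wright inequality \cite{rv}, the event $\Omega=\{\|VV^T/L-I\|\le L^{-1/4}\}$ fails with probability $O(e^{-c\sqrt L})$ for some $c>0$. Now $LZ=V^T(VV^T/L)^{-1}V$. On $\Omega$ and for large $L$, this gives $|x^T(LZ-V^TV)y|\le2L^{-1/4}\|Vx\|\|Vy\|$. Off $\Omega$ we use $\|LZ-V^TV\|\le L+\|V\|_F^2$. Therefore
\begin{equation}\label{approx}
E\,|x^T(LZ-V^TV)y|=o(1),
\end{equation}
uniformly over bounded deterministic $y$ and bounded random $x$ with $E\|Vx\|^2=O(1)$. It follows that $L\Zb=T+o(1)$ in operator norm, and
\begin{equation}\label{dict}
\frac1{\lambda_{\min}(\Zb)}\sim\frac L{\min\Lambda},\qquad \big(\tr\Zb^{-1}\big)^{1/2}\sim\frac L\sigma .
\end{equation}

\subsection{Mean Error Behavior Analysis}
\subsubsection{Arbitrary regressors}
Let $v$ be a unit vector with $E\|Z_k(n)v\|^2\le\lambda$ for all $k,n$, and start from $x(0)=\bv$.

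Consider a blind rule. Let $B$ and $Q$ be the $N\times N$ matrices by which $\cB(n)$ and $\cQ(n)$ act on one tap. Their joint law is the same for every tap. The matrix $W=E[B(I+\mu\eta Q)]$ is stochastic, and $W_{kl}\ge(1-\mu\eta)E[B_{kl}]\ge\frac23E[B_{kl}]$. Averaging $G(n)$ over the selection alone therefore gives the blocks
\[
W_{kl}I-\mu E[B_{kl}]Z_l(n)=W_{kl}\big[I-\mu_{kl}Z_l(n)\big],\qquad 0\le\mu_{kl}\le\tfrac32\mu .
\]
The selections are independent over time and of the data. So, given the regressors, the mean of $x_k(t)$ is a convex combination over paths in the network, with deterministic weights. Each path contributes a vector $y_t$, where $y_0=v$ and $y_{j+1}=(I-\mu_jZ_j)y_j$. Here $Z_j$ is the projection of the node visited at time $j$, and $\mu_j\le\frac32\mu$.

We have $\|y_j\|^2-\|y_{j+1}\|^2=\mu_j(2-\mu_j)\|Z_jy_j\|^2$, so $\sum_j\mu_j\|Z_jy_j\|^2\le2$. Consequently
\[
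1-v^Ty_t=\sum_{j<t}\mu_j(Z_jv)^TZ_jy_j\le\Big(3\mu\sum_{j<t}\|Z_jv\|^2\Big)^{1/2}.
\]
Taking expectations gives $\phi(t)\ge\bv^TE[x(t)]/N\ge1-\sqrt{3\mu\lambda t}$. The integral of the positive part of this decreasing function is $1/(9\mu\lambda)$, which is thus a lower bound for $\tau$.

Now consider any rule, with $A$ doubly stochastic. By \eqref{cons},
\[
\bv-x(t)=\mu\sum_{j<t}G(t-1)\cdots G(j+1)\,\cB(j)Z(j)\bv .
\]
The vector $\cB(j)Z(j)\bv$ is $\cF_{j+1}$-measurable and has mean square at most $2N\lambda$. Minkowski's inequality gives $1-\phi(t)\le\mu\sqrt{2\lambda}\,\tau$. If $\tau$ is finite, then $\phi(t)\to0$. We have proved the following.

\begin{theorem}
Let the regressors have any joint law, and suppose that a unit vector $v$ satisfies $E\|Z_k(n)v\|^2\le\lambda$ for all $k,n$. Every blind rule, with any weights, has $\tau\ge1/(9\mu\lambda)$. If $A$ is doubly stochastic, every selection rule has $\tau\ge1/(\mu\sqrt{2\lambda})$.
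\end{theorem}

\subsubsection{Gaussian regressors}
Both bounds can be sharpened in Model G. For a blind rule, let $v$ be an eigenvector of $\Zb$ for its least eigenvalue $\lambda$. Then \eqref{cons} gives $E[G(n)]\bv=(1-\mu\lambda)\bv$. Hence $\phi(t)\ge(1-\mu\lambda)^t$ and $\tau\ge1/(\mu\lambda)$.

For a memoryless local rule with $\tau<\infty$, put $\Gb=E[G(n)]$ and
\[
C_l=E\big[(S_l(n)-pI)Z_l(n)\big].
\]
This covariance vanishes for the random schemes of \cite{gc2}. Since $\|\Gb^{\,t}\|\le\phi(t)$, we have $\|\bv\|\le\tau\|(I-\Gb)\bv\|$. Since $S_l$ is independent of $Z_k$ for $l\ne k$, the $k$th block of $(I-\Gb)\bv$ is $\mu H_kv$, where $H_k=\Zb+\sum_{l\ne k}a_{lk}C_l$.

Apply this to the columns of $Y=\chi(T)^{1/2}$, where $\chi(t)=\max\{1/t-1/\sigma,0\}$, and add the squares. By Szeg\H{o}'s theorem,
\begin{equation}\label{frob}
L\big(\sigma^{-2}-\sigma^{-1}-o(1)\big)\le\|Y\|_F^2\le\mu^2\tau^2\max_k\|H_kY\|_F^2 .
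\end{equation}
We bound each row of $H_kY$. Let $y$ be a unit vector and put $\alpha=VYy$. Since $t\chi(t)\le1$ and $t^2\chi(t)\le\sigma/4$,
\[
E\|\alpha\|^2\le1,\qquad |E[\beta_r^T\alpha]|=|(TYy)_r|\le\tfrac12\sqrt\sigma .
\]
Let $s$ be the $r$th diagonal entry of $S_l$. By \eqref{approx}, uniformly over $r$, $y$ and the rule,
\[
L(\Zb Yy)_r=E[\beta_r^T\alpha]+o(1),\qquad L(C_lYy)_r=E[(s-p)\beta_r^T\alpha]+o(1).
\]
The Gaussian fourth-moment formula gives $\operatorname{Var}(\beta_r^T\alpha)=E\|\alpha\|^2+\tr\big((E[\alpha\beta_r^T])^2\big)\le2$. Hence $|E[(s-p)\beta_r^T\alpha]|\le\sqrt{2p(1-p)}$.

For $P=1$ we can do better. Write $\alpha=\theta\beta_r+\theta'g$, with $g$ standard normal and independent of $\beta_r$. Then $|\theta|\le\sqrt\sigma/2$ and $|\theta'|\le1$, so $|E[(s-p)\beta_r\alpha]|\le\Gamma(p)+|\theta|/\sqrt2$.

In both cases every row of $LH_kY$ has norm at most $a_+c_++\sqrt\sigma+o(1)$. Substituting in \eqref{frob} proves the next result.

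\begin{theorem}
In Model G, with any weights, every blind rule has $\tau\ge1/(\mu\lambda_{\min}(\Zb))$. If $\sigma<1$, then
\begin{equation}\label{lower}
\tau^\star\ge(1-o(1))\,\frac{L\sqrt{1-\sigma}}{\mu\sigma\,(a_+c_++\sqrt\sigma)} .
\end{equation}
\end{theorem}

\subsection{Mean-Square Error Behavior Analysis}
From here on $A$ is doubly stochastic and $a_->0$. Each entry of $(\cB\psi)_k$ is a convex combination of entries of the $\psi_l$, so
\[
\|(\cB\psi)_k\|^2\le\|\psi_k\|^2+\sum_{l\ne k}a_{lk}\big(\psi_l^TS_l\psi_l-\psi_k^TS_l\psi_k\big).
\]
Suppose that $E[S_l]=pI$, and that $S_l$ is independent of $\psi_k$ for distinct nodes $k,l$ of one cluster. Taking expectations and summing over $k$ gives
\begin{equation}\label{energy}
E\|\cB\psi\|^2\le\sum_kE\big[\|\psi_k\|^2+a_k\,\psi_k^T(S_k-pI)\psi_k\big].
\end{equation}
The same holds conditionally. We now build a rule that makes the last term negative in the weak directions. In this subsection we assume Model G with strongly colored input, and either $\rho_{kl}=\rho_{lk}$ or $\eta=0$.

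\subsubsection{The decision for one entry}
Let $\beta$ be standard normal in $\mathbb R^P$. Let $\gamma$ be an independent zero-mean Gaussian vector in $\mathbb R^P$ with covariance $\Sigma$, where $\tr\Sigma\le1$. We claim that there is an even function $s(\beta,\gamma)\in[0,1]$ with
\begin{equation}\label{one}
E[s]=p,\qquad E[s\,\gamma\beta^T]=c_-\Sigma,\qquad \Theta:=E[(s-p)\beta\beta^T]\succeq-\tfrac12p^2I .
\end{equation}

For $P=1$, write $\gamma=\theta g$ with $g$ standard normal and $0\le\theta\le1$. Take $s=(1-\theta)p+\theta\,1\{\beta g>t_p\}$. The first two conditions are immediate. If $p\le1/2$, then $t_p\ge0$ and $E[s\,|\,\beta]$ is nondecreasing in $\beta^2$, so $\Theta\ge0$. If $p>1/2$, then $E[s\,|\,\beta]\ge1/2$, so $\Theta\ge\frac12-p\ge-\frac12p^2$.

For $P\ge2$, consider all $s\in[0,1]$ with $E[s\,|\,\beta]=p$. They have $\Theta=0$. The matrices $E[s\,\gamma\beta^T]$ form a convex set, which is compact by weak-$*$ compactness. Fix a $P\times P$ matrix $X$. Given $\beta$, the variable $\beta^TX\gamma$ is normal with standard deviation $\|\Sigma^{1/2}X^T\beta\|$. Selecting its upper $p$-tail yields
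\[
E[s\,\beta^TX\gamma]=\frac{e^{-(t_p')^2/2}}{\sqrt{2\pi}}\,E\|\Sigma^{1/2}X^T\beta\|\ \ge\ c_-\|X\Sigma^{1/2}\|_F\ \ge\ c_-\tr(X\Sigma).
\]
The first inequality is Jensen's inequality $E(\sum_i\lambda_ig_i^2)^{1/2}\ge\sqrt{2/\pi}\,(\sum_i\lambda_i)^{1/2}$. Thus no hyperplane separates $c_-\Sigma$ from the set, so $c_-\Sigma$ belongs to it. Averaging $s(\beta,\gamma)$ and $s(-\beta,-\gamma)$ makes $s$ even and preserves \eqref{one}.

\subsubsection{The decisions for all entries}
The node extends the samples in $U$ to a doubly infinite sequence by drawing the missing samples privately from their conditional law. Let $(\hat\gamma_r)$ be $(\beta_r)$ passed through the scalar zero-phase filter with response $1/\Lambda$. Then
\[
E[\hat\gamma_r^T\beta_t]=1\{r=t\},\qquad E\|\hat\gamma_r\|^2=\sigma^{-2},\qquad K:=E[\hat\gamma_r\beta_r^T]=\frac1{2\pi}\int\frac F\Lambda\,d\omega .
\]
The matrix $K$ is symmetric and positive semi-definite, with trace one. The vector $\gamma_r=\sigma(\hat\gamma_r-K\beta_r)$ is independent of $\beta_r$, and $E\|\gamma_r\|^2\le1$. Put $s_r=s(\beta_r,\gamma_r)$ and $D=\diag(s_0,\dots,s_{L-1})$.

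Write $\beta_t$ as $X_1\beta_r+X_2\gamma_r$ plus a zero-mean remainder independent of $(\beta_r,\gamma_r)$. By \eqref{one},
\[
E[(s_r-p)\beta_r^T\beta_t]=\tr(X_1\Theta)+c_-\tr(X_2\Sigma)=E[\beta_r^T\Theta\beta_t]+c_-E[\gamma_r^T\beta_t].
\]
Strong coloring gives $c_-\sigma\le\frac12p(1-p)$, so $\Theta-c_-\sigma K\succeq-\frac p2I$. In matrix form,
\begin{equation}\label{key}
E[(D-pI)V^TV]=c_-\sigma I+E\big[V^T(\Theta-c_-\sigma K)V\big]\ \succeq\ c_-\sigma I-\tfrac p2T .
\end{equation}
This matrix is symmetric, and its norm is bounded uniformly in $L$.

\subsubsection{Sending exactly $M$ entries}
We first need a variance bound. If $h(\beta_0,\gamma_0)$ has zero mean and finite variance, then for deterministic $x$,
\begin{equation}\label{var}
E\Big|\sum_rx_rh(\beta_r,\gamma_r)\Big|^2\le C_0\|x\|^2E[h^2],
\end{equation}
with $C_0$ independent of $L$. To see this, let $\Pi_r$ project the Gaussian space onto the span of the components of $(\beta_r,\gamma_r)$. An orthonormal basis of this span is given by the $r$th samples of at most $2P$ stationary sequences with bounded spectra. Hence $\sum_r\Pi_r\preceq C_0I$. On the $j$th Wiener chaos, the conditional expectation $E_r$ given $(\beta_r,\gamma_r)$ acts as $\Pi_r^{\otimes j}$ \cite[Ch.~4]{janson}, and $\Pi_r^{\otimes j}\preceq\Pi_r\otimes I$. So $\sum_rE_r\preceq C_0I$ on zero-mean variables. If $J$ denotes the sum in \eqref{var}, then
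\[
E[J^2]=\sum_rx_rE\big[h(\beta_r,\gamma_r)\,E_rJ\big]\le\|x\|\big(C_0E[h^2]\,E[J^2]\big)^{1/2},
\]
which is \eqref{var}.

Since $s$ is even, $E[s_r\beta_r]=0$. Thus \eqref{var} gives $E\|VDx\|^2=O(\|x\|^2)$. It also gives $\bar s:=L^{-1}\tr D\to p$ in mean square. Define
\[
D'=\frac p{\bar s}\,D\quad\text{if }\bar s\ge p,\qquad D'=I-\frac{1-p}{1-\bar s}\,(I-D)\quad\text{if }\bar s<p .
\]
Then $D'$ has entries in $[0,1]$ and trace $M$. Moreover $D'=(1-\theta_1)D+\theta_2I$, where the scalars $\theta_1,\theta_2\in[0,1]$ tend to zero in probability. Hence $E[D']=pI+o(1)$. For unit vectors $x,y$, H\"older's inequality with exponents $4,2,4$ gives
\[
E|x^T(D'-D)V^TVy|\le E\big[\theta_1\|VDx\|\|Vy\|\big]+E\big[\theta_2\|Vx\|\|Vy\|\big]=o(1).
\]

Let $\theta_0=\|E[D']-pI\|/\min(p,1-p)=o(1)$. With probability $1-\theta_0$, the node draws an $M$-subset with mean $D'$. With probability $\theta_0$, it ignores the data and draws one with mean $pI-(1-\theta_0)(E[D']-pI)/\theta_0$. The result has $E[S]=pI$, so this is a memoryless local rule. Its covariance is $C=(1-\theta_0)E[(D'-E[D'])Z]$. By \eqref{approx} and the preceding estimates,
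\begin{equation}\label{C}
LC=E[(D-pI)V^TV]+o(1)\quad\text{in operator norm.}
\end{equation}

\subsubsection{Contraction}
Let every node use this rule, and condition on $\cF_n$. Write $\psi_k=y_k-\mu Z_kx_k$, where $y_k=x_k+r_k$ and $r_k=\mu\eta(\cQ x)_k$.

One entry of $y_k$ has the form $(1-\theta)x'+\theta x''$. Here $x'$ is the entry of $x_k$, $x''$ is an average of received entries, and $\theta\le\mu\eta\le1/2$. Its square, plus the square of $\theta(x''-x')$, is at most $(1-\theta)(x')^2+\theta(x'')^2$. By convexity,
\[
\sum_kE\big[\|y_k\|^2+\|r_k\|^2\big]\le\|x\|^2+\mu\eta p\sum_{k,l}\rho_{kl}\big(\|x_l\|^2-\|x_k\|^2\big)=\|x\|^2 .
\]
The vector $r_k$ depends only on selections in other clusters. So it is independent of $(S_k,Z_k)$, and \eqref{energy} applies. Using $I+a_k(S_k-pI)\preceq(2-p)I$ in the term that is quadratic in $Z_k$, we get
\begin{align*}
E\|x(n+1)\|^2&\le\sum_kE\big[\|y_k\|^2-2\mu\,y_k^T(\Zb+a_kC)x_k+\mu^2(2-p)\,x_k^T\Zb x_k\big]\\
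&\le\|x\|^2-\mu\sum_kx_k^T(p\Zb+2a_kC)x_k+\mu^2\sum_k\|(\Zb+a_kC)x_k\|^2 .
\end{align*}
The second line uses $\mu\le1$ and completes the square in $r_k$. The last sum is $O(L^{-2})\|x\|^2$. Now \eqref{key}, \eqref{C} and $a_k\le1$ give
\begin{equation}\label{contr}
\phi(1)^2\le1-\frac{2\mu}L\big(a_-c_-\sigma-o(1)\big).
\end{equation}
Since $\phi(t)\le\phi(1)^t$, we arrive at the main result.

\begin{theorem}
Assume Model G with $\sigma\le\frac12\sqrt{p(1-p)}$. Let $A$ be doubly stochastic with $a_->0$, and let $\rho$ be symmetric or $\eta=0$. Then, uniformly in the network and in $\mu$,
\[
\tau^\star\le(1+o(1))\,\frac L{\mu\,a_-c_-\sigma}.
\]
Together with \eqref{dict} and \eqref{lower}, this gives $\tau^\star=\Theta\big((\tr\Zb^{-1})^{1/2}/\mu\big)$ for large $L$, with constants that depend only on $a_-$ and $p$. If $P=1$ and all $a_k$ equal $a$, then
\begin{equation}\label{sharp}
\tau^\star=\frac L{\mu\,a\,\Gamma(p)\,\sigma}\,\big(1+O(\sqrt\sigma)+o(1)\big),
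\end{equation}
where the implied constant depends only on $a$ and $p$.
\end{theorem}

\subsubsection{Steady state}
A faster rule may pass more noise, so we also compare the mean-square deviation, $\mathrm{MSD}=\limsup_nN^{-1}\sum_kE\|w_k^\star-w_k(n)\|^2$. Take $P=1$, one cluster and unit input power, so that $\Lambda=f$. Let the $\epsilon_k(n)$ be independent of each other and of everything else, with zero mean and variance $\xi^0>0$.

The error recursion is \eqref{glob} with the added uncorrelated term $-\mu\cB(n)\nu(n)$, where $\nu_k=\mathbf u_k\epsilon_k/\|\mathbf u_k\|^2$. We have $E\|\nu_k\|^2\sim\xi^0/L$, because $\|\mathbf u_k\|^2/L\to1$ and $\|\mathbf u_k\|^2$ is at least $\min f$ times a $\chi^2_L$ variable. By \eqref{contr} and $\|\cB\|^2\le2$, our rule has
\[
\mathrm{MSD}\le(1+o(1))\,\frac{\mu\xi^0}{a_-\Gamma(p)\sigma}.
\]

For full diffusion, the contributions of $\nu(j)$ at different times $j$ are orthogonal. By Jensen's inequality, averaging each one over the later regressors and over the nodes can only reduce its mean square. With $\bar\nu=N^{-1}\sum_k\nu_k$, this gives
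\[
\mathrm{MSD}\ge\mu^2\sum_{t\ge0}E\|(I-\mu\Zb)^t\bar\nu\|^2\ge\frac{\mu\xi^0}{2N}\tr\Big(\Zb^{-1}E\Big[\frac Z{\|\mathbf u\|^2}\Big]\Big)\ge(1-o(1))\frac{\mu\xi^0}{2N}.
\]
The last step restricts the expectation to $\Omega$. We combine these estimates with Theorems 2 and 3.

\begin{corollary}
Assume the hypotheses of Theorem 3, with $P=1$, one cluster, unit input power and the noise just described. Fix $A$, and suppose that $\min f<(a_-\Gamma(p)\sigma)^2/(2N)$. Let full diffusion use any step size $\mu'\le1$ and any doubly stochastic weights. Let the rule above use a fixed step size $\mu$ with
\[
\frac{\mu'\min f}{a_-\Gamma(p)\sigma}<\mu<\frac{\mu'a_-\Gamma(p)\sigma}{2N}.
\]
Then, for all large $L$, partial diffusion has both a smaller time constant and a smaller MSD.
\end{corollary}

\subsection{Mean-Square Behavior without the Independence Assumption}
We now use true tapped delay lines, $\mathbf u_k(n)=[u_k(n),\dots,u_k(n-L+1)]^T$, with overlapping data windows and inputs
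\begin{equation}\label{tdl}
u_k(n)=b_k(n)+\delta\,\zeta_k(n).
\end{equation}
Each $b_k$ is deterministic with period $q$, and any $P$ consecutive regressors $\mathbf b_k(n)$ formed from it are linearly independent. The $\zeta_k(n)$ are independent and uniformly bounded, with zero mean and unit variance. We take $\mu=1$, $\eta=0$ and $1\le M<L$. Only $\delta\to0$ varies, and constants may depend on everything else.

Divide time into blocks of length $\ell\ge q+L$, where $\ell$ is a multiple of $q$. Nodes will transmit only at the last iteration of each block. Fix a node, label the times of one block $1,\dots,\ell$, and condition on the past. If $x$ is the node's error at the start, then
\[
\psi=[I-Z(\ell)]\cdots[I-Z(1)]\,x=\big[\Phi_0+\delta\Phi_1+O(\delta^2)\big]x,
\]
where $\Phi_0$ is deterministic and $\Phi_1$ is linear in $\zeta$. Let $\mathcal K$ be the orthogonal complement of all the $\mathbf b(j)$. Let $g(j)$ be the first column of $U^+(j)$ at $\delta=0$.

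We first show that for each tap $r$, the entry $g_r(j)$ is nonzero somewhere in each period. Work at $\delta=0$, and let $\Pi(j)$ project onto the span of $\mathbf b(j-1),\dots,\mathbf b(j-P+1)$. Then $Z(j)=\Pi(j)+g(j)g^T(j)/\|g(j)\|^2$. Suppose that $g_r\equiv0$, and let $\mathbf i_r$ be the $r$th coordinate vector. Then
\[
Z(j)\mathbf i_r=\Pi(j)\mathbf i_r=\Pi(j)Z(j-1)\mathbf i_r .
\]
A periodic sequence in which each term is an orthogonal projection of the previous one is constant. Its value here lies in the span of every $P-1$ consecutive regressors. By linear independence, a vector in the span of every $i$ consecutive regressors, $1\le i<P$, is in the span of every $i-1$ of them. So the value is zero. Then $Z(j)\mathbf i_r=0$ for all $j$, which forces $b\equiv0$, a contradiction.

Next let $x\in\mathcal K$, and put $e(j)=\sum_{t=0}^{L-1}x_t\zeta(j-t)$. Within the block the error is $x(j)=x+\delta y(j)+O(\delta^2)\|x\|$. The vector $y(2)$ is a fixed linear function of $e(1),\dots,e(2-P)$. For $j\ge2$, the error is already orthogonal to all rows of $U(j)$ but the first, so
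\[
y(j+1)=y(j)-g(j)\big[\mathbf b^T(j)y(j)+e(j)\big].
\]
Let $m$ be the last time in the block with $g_r(m)\ne0$. Then $m>L$, and
\[
(\Phi_1x)_r=y_r(m+1)=\sum_{i\ge0}h_i\,e(m-i),\qquad h_0=-g_r(m)\ne0,
\]
where the $h_i$ do not depend on $x$. For $0\le j<L$, the sample $\zeta(m-j)$ belongs to the current block, and
\[
E\big[\zeta(m-j)(\Phi_1x)_r\big]=\sum_{t\le j}h_{j-t}x_t .
\]
This triangular system is invertible. Hence some fixed linear combination $z_r$ of these $L$ samples satisfies
\begin{equation}\label{score}
E[z_r]=0,\qquad E[z_r(\Phi_1x)_r]=-x_r\quad\text{for all }x\in\mathcal K .
\end{equation}

Let $\Delta=\diag(z_r)$ and $\bar z=L^{-1}\tr\Delta$. Choose a constant $c>0$ with $c|z_r|\le\frac12\min(p,1-p)$ for all taps and nodes. At the end of the block, the node sends an $M$-subset drawn with mean $pI+c(\Delta-\bar zI)$. With $d=\|x\|^2-\|\psi\|^2\ge0$, its term in \eqref{energy} equals
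\begin{equation}\label{term}
\|x\|^2-E[(1-a_kc\bar z)\,d]+a_kc\,E[\psi^T\Delta\psi].
\end{equation}

For general $x$, let $x^\perp$ be the component orthogonal to $\mathcal K$. Since $\Phi_0$ is the identity on $\mathcal K$, \eqref{score} gives
\[
E[\psi^T\Delta\psi]=2\delta(\Phi_0x)^TE[\Delta\Phi_1]x+O(\delta^2)\|x\|^2=-2\delta\|x\|^2+O\big(\delta\|x\|\|x^\perp\|+\delta^2\|x\|^2\big).
\]
Also, $d=\sum_j\|Z(j)x(j)\|^2$ is the squared norm of a linear function of $x$. That function is within $O(\delta)$ of its value at $\delta=0$, whose kernel is $\mathcal K$. So $d\ge c_1\|x^\perp\|^2-O(\delta^2)\|x\|^2$ for some $c_1>0$.

Since $1-a_kc\bar z\ge3/4$, completing the square in $\|x^\perp\|$ bounds \eqref{term} by $(1-2a_-c\delta+O(\delta^2))\|x\|^2$. Given the past, the nodes are independent within a block, so \eqref{energy} applies. Every complete block therefore contracts the mean square by this factor. An incomplete block increases the norm by at most a factor $\sqrt2$. Thus $\tau=O(1/\delta)$.

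Finally, if a unit vector $v$ is orthogonal to all the $\mathbf b_k(n)$, then $\|Z_k(n)v\|=\|U_k^+(n)U_k(n)v\|=O(\delta)$. Theorem 1 then applies with $\lambda=O(\delta^2)$.

\begin{theorem}
Consider tapped delay lines with the inputs \eqref{tdl}, under the conditions stated there. Let $\mu=1$, $\eta=0$ and $1\le M<L$, and let $A$ be doubly stochastic with $a_->0$. As $\delta\to0$, there is a rule with $\tau=O(1/\delta)$ in which each node sends $M$ entries, chosen from its own input, once every $\ell$ iterations.

If some nonzero vector is orthogonal to all the $\mathbf b_k(n)$, then every selection rule has $\tau=\Omega(1/\delta)$. In that case every blind rule, with any weights, any $\mu\le1$ and any $\eta\le1/3$, has $\tau=\Omega(1/\delta^2)$.
\end{theorem}

\section{Illustrative Results}
The figures in this section are evaluations of the bounds, with $L\to\infty$ taken first in Model G. No simulations are reported.

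\emph{Autoregressive input.} For a unit-power first-order process with pole $\varrho\in(0,1)$ and $P=1$, we have $\min\Lambda=(1-\varrho)/(1+\varrho)$ and $\sigma^2=(1-\varrho^2)/(1+\varrho^2)$. Take fully connected clusters of three nodes with weights $1/3$, and $M=L/2$. At equal step size, the time constant of full diffusion exceeds that of our rule by a factor of at least $2\sigma/(3\pi\min\Lambda)$. This is more than $4.2$ for $\varrho=0.99$ and more than $13$ for $\varrho=0.999$.

\emph{Input with a spectral notch.} Let $f(\omega)=(\delta^2+2-2\cos\omega)/(2+\delta^2)$, with eigenvalue spread $\kappa=1+4/\delta^2$. As $\delta\to0$, the matrix $R_P$ has a nonsingular limit, so $\Lambda$ is comparable to $f$ for each fixed $P$. Also $\frac1{2\pi}\int d\omega/f=(2+\delta^2)/(\delta\sqrt{4+\delta^2})$. Full diffusion therefore has $\tau=\Omega(L\kappa/\mu)$, while $\tau^\star=\Theta(L\kappa^{1/4}/\mu)$.

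\emph{Periodic input.} An impulse train of period $q$, with $P\le q<L$, satisfies all the conditions on $b_k$ in Theorem 4. So the exponent in the square-root bound of Theorem 1 is optimal for every $P<L$.

The results support the following observations.
\begin{itemize}
\item The best speed is not monotone in the communication load. The leading term of \eqref{sharp} is smallest at $M=L/2$, where it equals $\pi L/(\mu a\sigma)$, and it is the same for $M$ and $L-M$.
\item In Model G, full diffusion is limited by the minimum of $\Lambda$. The best memoryless local rule is limited by the square root of its harmonic mean.
\item For the notch, $\sigma^2/\min f\to\infty$. Corollary 1 therefore applies to any fixed cluster once $\delta$ is small, and the gain is not merely that of a larger step size.
\end{itemize}

\section{Conclusions}
Slower convergence is not an unavoidable price of partial diffusion. Choosing the transmitted entries from the regressors can make the multi-task APA faster than full diffusion by an unbounded factor. We found the optimal order of the time constant among memoryless local rules for long filters with independent, strongly colored Gaussian data. We also found it among all selection rules for tapped delay lines with deficient periodic inputs in weak noise. The leading constant for $P\ge2$, general Gaussian inputs without the independence assumption, and the effect of selection on the bias between unequal tasks remain open.

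\end{document}
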